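\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wa}[1]{\Vert #1\Vert_{\mathrm{W}}}
\newcommand{\sa}[1]{\Vert #1\Vert_{\mathrm{S}}}
\newcommand{\lip}[1]{\Vert #1\Vert_{\mathrm{Lip}}}
\newcommand{\Fw}{F_{\mathrm{W}}}
\newcommand{\Fs}{F_{\mathrm{S}}}
\newcommand{\Fl}{F_{\mathrm{Lip}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp shattering thresholds for weak and strong\\ average Lipschitz on continua}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
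Elperin and Kontorovich (2025) showed that under the uniform distribution on $[0,1]$, the functions of weak average slope at most $L$ have infinite $\gamma$-fat-shattering dimension for $\gamma\le L/6$, while those of strong average slope at most $L$ have the same dimension as the $L$-Lipschitz functions. We ask how far these statements extend to arbitrary distributions on compact connected metric spaces of diameter $1$. For the weak class, the sharp threshold is $L/2$ in the original setting, and the sharp threshold valid for all such spaces and distributions is $\frac{11-\sqrt{61}}{10}L$. For the strong class, we express the dimension through the potential of the distribution, up to an absolute factor in the scale. If the space is also doubling, we show that the strong and Lipschitz dimensions can be comparable at all scales only when the $r$-packing numbers are at most $r^{-1}e^{O(\log^*(1/r))}$, and we construct spaces attaining this bound.
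\end{abstract}

\section{Introduction}

The {\em local slope} of a function $f:\Omega\to\R$ on a metric space $(\Omega,\rho)$ is
\[
\Lambda_f(x)=\sup_{x'\ne x}\frac{|f(x)-f(x')|}{\rho(x,x')},\qquad x\in\Omega .
\]
Its supremum is the Lipschitz constant $\lip f$. Given a distribution (a Borel probability measure) $\mu$ on $\Omega$, Ashlagi, Gottlieb and Kontorovich \cite{AGK} proposed to replace this supremum by a {\em strong} or a {\em weak} average,
\[
\sa f=\int\Lambda_f\dd\mu,\qquad \wa f=\sup_{t>0}\,t\,\mu(\Lambda_f\ge t),
\]
and proved generalization bounds in terms of these for samples drawn from $\mu$ itself.\footnote{Sharper bounds of this kind, covering H\"older exponents as well, appear in \cite{KHK,HKK}. Such bounds do not require the fat-shattering dimension to be finite.}
We fix $L>0$ and let $\Fl\subseteq\Fs\subseteq\Fw$ be the classes of functions with $\lip f\le L$, $\sa f\le L$ and $\wa f\le L$, respectively.

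A class $F$ is said to {\em $\gamma$-shatter} a finite set $S\subseteq\Omega$ if for each $\gamma'<\gamma$ there are thresholds $\tau\in\R^S$ such that every $\sigma\in\{-1,1\}^S$ is realized by some $f\in F$, in the sense that
\begin{equation}\label{eq:shatter}
\sigma_a\,(f(a)-\tau_a)\ge\gamma',\qquad a\in S.
\end{equation}
The supremum of $|S|$ over such sets is the {\em fat-shattering dimension} $\fat_\gamma(F)$. The exact scale at which it becomes infinite matters: for bounded classes, it determines the best accuracy of distribution-free learning and uniform convergence \cite{AMMSW}. For the Lipschitz class,
\begin{equation}\label{eq:lipfat}
\fat_\gamma(\Fl)=N(2\gamma/L),
\end{equation}
where $N(r)$ is the largest size of an $r$-separated set, that is, one whose pairwise distances are at least $r$; see \cite{GKK} and \cite[Theorem 4.2]{ALMW}.

Elperin and Kontorovich \cite{EK} studied the two averages under the uniform distribution on $[0,1]$. Besides placing bounded variation between them, they proved that
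\begin{equation}\label{eq:EK}
\fat_\gamma(\Fw)=\infty\quad(\gamma\le L/6),\qquad\qquad
\fat_\gamma(\Fs)=\fat_\gamma(\Fl)\quad(\gamma>0).
\end{equation}
We know of no other estimates of these two dimensions. The purpose of this paper is to find the limits of both statements in \eqref{eq:EK}. Throughout, $\Omega$ is a {\em continuum}, by which we mean a compact connected metric space normalized to have diameter $1$.

The first statement holds for every continuum and every distribution, with a better constant. The optimal one is
\[
c_*=\frac{11-\sqrt{61}}{10}=0.3189\ldots
\]

\begin{theorem}\label{thm:weak}\leavevmode
\begin{enumerate}
\item For the uniform distribution on $[0,1]$, the dimension $\fat_\gamma(\Fw)$ is infinite if $\gamma<L/2$, equals $2$ if $\gamma=L/2$, and equals $1$ if $\gamma>L/2$.
\item If $\gamma<c_*L$, then $\fat_\gamma(\Fw)=\infty$ for every distribution on every continuum.
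\item If $\gamma>c_*L$, then $\fat_\gamma(\Fw)<\infty$ for some distribution on $[0,1]$ with a smooth positive density.
\end{enumerate}
\end{theorem}

The value of $c_*$ comes from harmonic analysis: $c_*=1/(2\kappa)$, where $\kappa=(11+\sqrt{61})/12$ is the best constant in the weak-type inequality for the centered Hardy--Littlewood maximal function on the line. It was found by Melas \cite{Melas}, whose theorem we use.

The strong class is governed by the potential of $\mu$. For $r\ge0$, put
\[
\Phi_r(x)=\int\frac{\dd\mu(y)}{\rho(x,y)+r},\qquad P(r)=\inf_{x\in\Omega}\Phi_r(x).
\]

\begin{theorem}\label{thm:strong}
For every distribution on every continuum, every $\gamma>0$ and every integer $n\ge2$,
\[
\gamma P(2^{-n})\le L/6\quad\Longrightarrow\quad\fat_\gamma(\Fs)\ge n\quad\Longrightarrow\quad\gamma P(2^{-n})\le31L .
\]
Moreover, $\fat_\gamma(\Fs)$ is infinite if $\gamma P(0)<L$ and finite if $\gamma P(0)>L$.
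\end{theorem}

The first implication is witnessed by points at distances $2^{-1},\dots,2^{-n}$ from a common center. This is the configuration used in \cite{EK} for the weak class. The second implication says that for the strong class it is always optimal, up to an absolute factor in the scale.

Optimizing over $\mu$ leads to the capacity $\capa(\Omega)$, the supremum of $\nu(\Omega)$ over positive measures with $\int\dd\nu(y)/\rho(x,y)\le1$ for all $x\in\Omega$. For $\Omega\subset\R^3$ this is the Newtonian capacity.

\begin{corollary}\label{cor:cap}
On any continuum, $\fat_\gamma(\Fs)$ is infinite for every distribution if $\gamma<L\capa(\Omega)$, and finite for some distribution if $\gamma>L\capa(\Omega)$. There is a distribution for which it is finite at all scales if and only if $\capa(\Omega)=0$.
\end{corollary}

The equality in \eqref{eq:EK} demands far more than finiteness. On a continuum we always have $N(r)>1/r$, and $rN(r)$ can be viewed as the length of $\Omega$ at resolution $r$. Even if constant factors are allowed and $\mu$ is chosen freely, the equality forces this length to be almost bounded on a doubling continuum. It does not quite force it to be bounded.

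\begin{theorem}\label{thm:logstar}
Let $\Omega$ be a continuum with $N(r/2)\le DN(r)$ for all $r>0$ (every doubling space has such a $D$). Suppose that some distribution on $\Omega$ satisfies
\begin{equation}\label{eq:comparable}
\fat_\gamma(\Fs)\le K\fat_\gamma(\Fl)\qquad\text{for all }\gamma>0 .
\end{equation}
Then there is a $b=b(D,K)$ such that
\[
N(r)\le r^{-1}\,b^{\log^*(1/r)},\qquad 0<r\le1/2 .
\]
Conversely, for every $b>1$ there is a doubling continuum with $N(r)\asymp r^{-1}b^{\log^*(1/r)}$ for $r\le1$, on which some distribution satisfies \eqref{eq:comparable} with a finite $K$.
\end{theorem}

Our last examples show how fast the two dimensions can part. A logarithmic factor in the Lipschitz dimension can change the polynomial degree of the strong one, or make it exponential or infinite, whatever the distribution.

\begin{theorem}\label{thm:examples}
For each $\alpha>0$ there is a doubling continuum on which, as $\lambda=L/\gamma\to\infty$, we have $\fat_\gamma(\Fl)\asymp\lambda\ln^\alpha\lambda$ and
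\[
\min_\mu\,\fat_\gamma(\Fs)=
\begin{cases}
\Theta\big(\lambda^{1/(1-\alpha)}\big),&\alpha<1,\\
e^{\Theta(\lambda)},&\alpha=1,\\
\infty,&\alpha>1.
\end{cases}
\]
\end{theorem}

\paragraph{Notation.}
Lebesgue measure is denoted by $m$, and $B(x,r)$ is the open ball. The iterated logarithm $\log^*t$ is the number of applications of $\log_2$ needed to bring $t$ to at most $1$. We write $A\asymp B$ if $A/B$ lies between two positive constants, which may depend on $\alpha$ or $b$. A superscript, as in $\Phi_r^\mu$ or $P^\mu$, indicates the measure when several are in play.

\section{Proofs}

Connectedness is used only through the following fact. For every $x\in\Omega$, the function $\rho(x,\cdot)$ takes all values in $[0,1/2]$. If $x$ is one of two points at distance $1$, it takes all values in $[0,1]$, which gives $N(r)>1/r$.

Our first lemma turns shattering into a question about distances. For a finite $S\subseteq\Omega$ with $|S|\ge2$, let
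\[
s_S(y)=\min_{a,b\in S,\ a\ne b}\big(\rho(y,a)+\rho(y,b)\big),\qquad E(S)=\int\frac{\dd\mu}{s_S}.
\]
The function used in the proof is the slope-minimizing extension of \cite{AGK,Oberman}, specialized to two labels. The removal of thresholds is a standard device; compare \cite{GKK}.

\begin{lemma}\label{lem:shatter}\leavevmode
\begin{enumerate}
\item[(a)] If $\mu(s_S\le u)\le Lu/(2\gamma)$ for all $u>0$, then $\Fw$ $\gamma$-shatters $S$. If $2\gamma E(S)\le L$, then $\Fs$ $\gamma$-shatters $S$.
\item[(b)] When $|S|=2$, both conditions in (a) are also necessary.
\item[(c)] If $\Fs$ $\gamma$-shatters $S$, then $\gamma E(S)\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to extend each labeling $S\to\{-\gamma,\gamma\}$ to an $f$ with $\Lambda_f\le2\gamma/s_S$. Constant labelings extend to constants. Otherwise let $p(y)$ and $q(y)$ be the distances from $y$ to the positively and the negatively labeled points, and set $f=\gamma(q-p)/(p+q)$. Using primes for values at $y'$, we have
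\[
|f(y)-f(y')|=2\gamma\,\frac{|(q-q')p'+(p'-p)q'|}{(p+q)(p'+q')}\le\frac{2\gamma\rho(y,y')}{p+q}\le\frac{2\gamma\rho(y,y')}{s_S(y)} .
\]

In the other direction, the triangle inequality gives, for any $f$ and any $a\ne b$,
\begin{equation}\label{eq:twopoint}
\Lambda_f(y)\ge\frac{|f(a)-f(b)|}{\rho(y,a)+\rho(y,b)},\qquad y\in\Omega .
\end{equation}
If $\{a,b\}$ is shattered and $\gamma'<\gamma$, then by \eqref{eq:shatter} some $f$ in the class has
\begin{equation}\label{eq:pair}
|f(a)-f(b)|\ge2\gamma'+|\tau_a-\tau_b| .
\end{equation}
Hence $\Lambda_f\ge2\gamma'/s_{\{a,b\}}$, and (b) follows as $\gamma'\to\gamma$.

For (c), let $f_\sigma\in\Fs$ satisfy \eqref{eq:shatter}. Since $\sa\cdot$ is a seminorm, $g_\sigma=(f_\sigma-f_{-\sigma})/2$ belongs to $\Fs$, and $\sigma_ag_\sigma(a)\ge\gamma'$ on $S$. Draw $\sigma$ uniformly at random. For each $y$, a pair attaining $s_S(y)$ receives opposite signs with probability $1/2$. So \eqref{eq:twopoint} gives $\mathbb E\,\Lambda_{g_\sigma}(y)\ge\gamma'/s_S(y)$, and integrating yields $L\ge\gamma'E(S)$.
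\end{proof}

We will combine part (b) with the following observation. Subsets of shattered sets are shattered, and $\Omega$ is compact. Therefore
\begin{equation}\label{eq:collapse}
\fat_\gamma(F)=\infty\ \Longrightarrow\ \text{$F$ $\gamma$-shatters pairs $\{a_k,b_k\}$ with $a_k,b_k\to x$, for some $x\in\Omega$.}
\end{equation}

The second lemma finds points of low potential inside any ball of small mass.

\begin{lemma}\label{lem:radial}
Let $a\in\Omega$, $0<R\le1$, $0<\eta\le1/2$ and $B=B(a,R/2)$. There is a set $G\subseteq[0,R/4]$ with $m(G)\ge R/8$ such that every $z$ with $\rho(a,z)\in G$ satisfies
\[
\Phi_\eta(z)\le\int_{\Omega\setminus B}\frac{2\dd\mu(y)}{\rho(a,y)}+\frac{16\,\mu(B)\ln(1/\eta)}{R}.
\]
\end{lemma}

\begin{proof}
Let $t=\rho(a,z)\le R/4$. For $y\notin B$ we have $\rho(z,y)\ge\rho(a,y)/2$, which accounts for the first term. The contribution of $B$ to $\Phi_\eta(z)$ is at most
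\[
H(t)=\int_B\frac{\dd\mu(y)}{|\rho(a,y)-t|+\eta}.
\]
By Fubini's theorem, $\int_0^{R/4}H(t)\dd t\le2\mu(B)\ln\big(1+\frac{R}{8\eta}\big)\le2\mu(B)\ln(1/\eta)$. By Markov's inequality, $H$ exceeds the second term on a subset of $[0,R/4]$ of measure at most $R/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

The sets we shatter are rapidly converging progressions on the line. Given $x\in\R$, $\eps,\delta>0$ and $n\ge2$, let
\begin{equation}\label{eq:prog}
S=\{x+\delta\theta^j:1\le j\le n\},\qquad\theta=\frac{\eps}{1+\eps}.
\end{equation}
We claim that for all $u>0$, regardless of $n$,
\begin{equation}\label{eq:window}
\{s_S\le u\}\subseteq\Big[x-\frac u2,\ x+\min\Big\{(1+\eps)u,\ \frac u2+\delta\Big\}\Big].
\end{equation}
Indeed, two points of $S$ have the form $x+a$ and $x+b$ with $0<b\le\theta a$ and $a\le\delta$. The sum of their distances to $y$ is $\max\{a-b,\,|2(y-x)-a-b|\}$. If this is at most $u$, then $y-x$ is within $u/2$ of $(a+b)/2$, and $a+b\le\frac{1+\theta}{1-\theta}(a-b)\le(1+2\eps)u$. Together with $0<a+b\le2\delta$, this proves \eqref{eq:window}.

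\subsubsection{Proof that the threshold is $L/2$ for the uniform distribution}

Take $x=0$ and $\delta=1$ in \eqref{eq:prog}. Then $\mu(s_S\le u)\le(1+\eps)u$ by \eqref{eq:window}. Since $n$ and $\eps$ are arbitrary, Lemma~\ref{lem:shatter}(a) gives $\fat_\gamma(\Fw)=\infty$ for $\gamma<L/2$.

By \eqref{eq:twopoint}, $\Lambda_f\ge|f(a)-f(b)|/(b-a)$ on $[a,b]$, so every $f\in\Fw$ has $|f(a)-f(b)|\le L$. Thus no pair is shattered when $\gamma>L/2$, while constants shatter any single point.

Let $\gamma=L/2$. Affine functions shatter $\{0,1\}$. Suppose that three points $a<b<c$ were shattered, and let $\gamma'<\gamma$. By \eqref{eq:pair}, any two of the thresholds differ by at most $L-2\gamma'$. A function $f\in\Fw$ realizing the signs $(1,-1,1)$ therefore has both $f(a)-f(b)$ and $f(c)-f(b)$ at least $4\gamma'-L$. With $u=\max\{b-a,c-b\}$, we get $\Lambda_f\ge(4\gamma'-L)/u$ on $[a,c]$, so $L\ge(4\gamma'-L)(c-a)/u$. Letting $\gamma'\to L/2$ gives $u\ge c-a$, which is false. \qed

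\subsubsection{Proof that $\fat_\gamma(\Fw)=\infty$ for all distributions when $\gamma<c_*L$}

The centered maximal function of a measure $\nu$ on $\R$ is
\[
M\nu(x)=\sup_{r>0}\frac{\nu([x-r,x+r])}{2r}.
\]
Melas \cite[Theorem 1]{Melas} proved that for all finitely supported distributions $\nu$ on $\R$ and all $t>0$,
\begin{equation}\label{eq:melas}
t\,m(M\nu>t)\le\kappa=\frac{11+\sqrt{61}}{12},
\end{equation}
and that $\kappa$ cannot be replaced by a smaller number.

For large $u$, the interval in \eqref{eq:window} is almost centered at $x$ and has length about $u$, so its mass is controlled by $M\mu(x)$. For small $u$, its length is about $\frac32u$. The next lemma shows that this extra factor costs nothing. It rests on the example of equally spaced point masses, which had led Carbery and Soria to conjecture that $\kappa=\frac32$ (see \cite{Melas}).

\begin{lemma}\label{lem:melas}
Let $\mu$ be a distribution on $[0,1]$ and let $t>\kappa$. There is an $x\in(0,1)$ at which $M\mu(x)\le t$ and the distribution function of $\mu$ has a derivative $w(x)\le\frac23t$.
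\end{lemma}

\begin{proof}
Form $\mu_n$ by moving the mass of each interval $[\frac kn,\frac{k+1}n)$ to its left endpoint. Since $\mu_n([x-r-\frac1n,x+r+\frac1n])\ge\mu([x-r,x+r])$, we have $\liminf_n M\mu_n\ge M\mu$ everywhere.

At almost every $x$, a finite derivative $w(x)$ exists. For such $x$, the grid points $\frac kn\le x<\frac{k+1}n$ each carry $\mu_n$-mass $(w(x)+o(1))/n$. Either one of them is within $\frac1{3n}$ of $x$, or both are within $\frac2{3n}$ of $x$. In both cases $M\mu_n(x)\ge\frac32w(x)-o(1)$. Fatou's lemma and \eqref{eq:melas} now give
\[
m\big(\max\{M\mu,\tfrac32w\}>t\big)\le\liminf_{n\to\infty}m(M\mu_n>t)\le\kappa/t<1 .\qedhere
\]
\end{proof}

First let $\Omega=[0,1]$. Since $L/(2\gamma)>\kappa$, we can choose $t>\kappa$ and $\eps>0$ with $(1+\eps)^2t\le L/(2\gamma)$. Take $x$ from Lemma~\ref{lem:melas}. As $w(x)\le\frac23t$, there is a $u_0>0$ such that for $u\le u_0$,
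\[
\mu\big([x-\tfrac u2,\,x+(1+\eps)u]\big)\le(1+\eps)\cdot\tfrac23t\cdot(\tfrac32+\eps)u\le(1+\eps)^2tu .
\]
Put $\delta=\min\{\eps u_0,1-x\}$. As $M\mu(x)\le t$, we have for $u>u_0$
\[
\mu\big([x-\tfrac u2,\,x+\tfrac u2+\delta]\big)\le t(u+2\delta)\le(1+\eps)^2tu .
\]
By \eqref{eq:window} and Lemma~\ref{lem:shatter}(a), the set \eqref{eq:prog} is $\gamma$-shattered for every $n$.

On a general continuum, let $x_0$ be one of two points at distance $1$. The map $\pi=\rho(x_0,\cdot)$ is $1$-Lipschitz and onto $[0,1]$. For $f:[0,1]\to\R$ we have $\Lambda_{f\circ\pi}\le\Lambda_f\circ\pi$, so the weak average of $f\circ\pi$ under $\mu$ is at most that of $f$ under the image measure $\pi_*\mu$. Choosing one preimage for each point lifts shattered sets from $[0,1]$ to $\Omega$. \qed

\subsubsection{Proof that $\fat_\gamma(\Fw)<\infty$ for some distribution when $\gamma>c_*L$}

Now $t=L/(2\gamma)<\kappa$. It suffices to find a distribution $\mu$ on $[0,1]$, with a smooth positive density, such that
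\begin{equation}\label{eq:everywhere}
M\mu(x)>t\qquad\text{for all }x\in[0,1].
\end{equation}
Indeed, if $\fat_\gamma(\Fw)=\infty$, take $a_k,b_k\to x$ from \eqref{eq:collapse}. On $[x-r,x+r]$ we have $s_{\{a_k,b_k\}}\le2r+o(1)$. Lemma~\ref{lem:shatter}(b) then gives $\mu([x-r,x+r])\le2rt$ for all $r>0$, contrary to \eqref{eq:everywhere}.

Melas showed that near-extremal measures for \eqref{eq:melas} may be taken to have a connected level set \cite[Proposition 1]{Melas}; we derive the form we need. By the sharpness of \eqref{eq:melas} and a dilation, there is a distribution $\nu$ on $\R$ with $m(M\nu>t)>1$. Choose a compact $C\subseteq\{M\nu>t\}$ with $m(C)=1$, and let $\pi(y)=m(C\cap(-\infty,y])$. This map is $1$-Lipschitz, so $\mu=\pi_*\nu$ satisfies $M\mu(\pi(y))\ge M\nu(y)$. It is constant on the closure of each component of $\R\setminus C$, so $\pi(C)=\pi(\R)=[0,1]$. Hence \eqref{eq:everywhere} holds.

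It remains to smooth $\mu$. For each $x\in[0,1]$ there are an open interval $I_x$ centered at $x$ and an $\eps_x>0$ with $\mu(I_x)>t(m(I_x)+2\eps_x)$. Any distribution satisfying this inequality has maximal function above $t$ on $(x-\eps_x,x+\eps_x)$. Finitely many of these neighborhoods cover $[0,1]$. The corresponding inequalities define a nonempty weakly open set of distributions on $[0,1]$, and such a set contains one with a smooth positive density. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

\subsubsection{Proof of the lower bounds on $\fat_\gamma(\Fs)$}

Given $x\in\Omega$, choose points $x_j$ with $\rho(x,x_j)=2^{-j}$ for $j\ge1$. For $i<j$ and any $y$, the sum $s=\rho(y,x_i)+\rho(y,x_j)$ satisfies
\begin{equation}\label{eq:dyadic}
s\ge\rho(x_i,x_j)\ge2^{-j},\qquad\rho(x,y)\le2^{-j}+s\le2s .
\end{equation}
For $S=\{x_1,\dots,x_n\}$ this gives $\rho(x,y)+2^{-n}\le3s_S(y)$, and so $E(S)\le3\Phi_{2^{-n}}(x)$. Let $x$ minimize the continuous function $\Phi_{2^{-n}}$. By Lemma~\ref{lem:shatter}(a), $S$ is $\gamma$-shattered when $6\gamma P(2^{-n})\le L$.

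If $\gamma P(0)<L$, take instead an $x$ with $\gamma\Phi_0(x)<L$, fix $n$, and let $S_k=\{x_{k+1},\dots,x_{k+n}\}$. Then $s_{S_k}\to2\rho(x,\cdot)$ as $k\to\infty$. By \eqref{eq:dyadic}, $1/s_{S_k}$ is dominated by the integrable function $2/\rho(x,\cdot)$. Hence $2\gamma E(S_k)\to\gamma\Phi_0(x)<L$, and $S_k$ is $\gamma$-shattered for large $k$. As $n$ was arbitrary, $\fat_\gamma(\Fs)=\infty$. \qed

\subsubsection{Proof of the upper bounds on $\fat_\gamma(\Fs)$}

Let $S$ be a $\gamma$-shattered set of size $n$. For $a\in S$, let $R_a$ be the distance from $a$ to $S\setminus\{a\}$, and let $B_a=B(a,R_a/2)$. These balls are disjoint. Since $s_S(y)\le2\rho(a,y)+R_a$, we have
\[
s_S\le2R_a\ \text{ on }B_a,\qquad s_S\le4\rho(a,\cdot)\ \text{ off }B_a .
\]
The first bound gives $\sum_a\mu(B_a)/R_a\le2E(S)$, so some $a$ has $\mu(B_a)/R_a\le2E(S)/n$. Apply Lemma~\ref{lem:radial} to this $a$, with $R=R_a$ and $\eta=2^{-n}$. Every distance in $G$ is attained by some $z$. Using the second bound for the integral off $B_a$, we obtain
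\[
P(2^{-n})\le8E(S)+(32\ln2)\,E(S)\le31E(S).
\]
By Lemma~\ref{lem:shatter}(c), $\gamma P(2^{-n})\le31L$.

If $\fat_\gamma(\Fs)=\infty$, take $a_k,b_k\to x$ from \eqref{eq:collapse}. Lemma~\ref{lem:shatter}(b) gives $2\gamma E(\{a_k,b_k\})\le L$, and Fatou's lemma yields $\gamma P(0)\le\gamma\Phi_0(x)\le L$. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}

Given Theorem~\ref{thm:strong}, this follows from classical arguments of Fuglede \cite{Fuglede} and Evans \cite{Evans}, which we include. Let $v=\sup_\mu P^\mu(0)\in[1,\infty]$. The first assertion follows once we show that $\capa(\Omega)=1/v$.

If $\Phi_0^\nu\le1$, then $\nu(\Omega)P^\mu(0)\le\int\Phi_0^\mu\dd\nu=\int\Phi_0^\nu\dd\mu\le1$ for every distribution $\mu$. Thus $\capa(\Omega)\le1/v$. Conversely, suppose that $v<\infty$. For $r>0$ the kernel $1/(\rho+r)$ is continuous and symmetric, so the minimax theorem provides a distribution $\nu_r$ with $\max_x\Phi_r^{\nu_r}(x)=\max_\mu P^\mu(r)\le v$. A weak limit point $\nu$ of $\nu_r$ as $r\to0$ has $\Phi^\nu_{r'}\le v$ for every $r'>0$. By monotone convergence $\Phi_0^\nu\le v$, and so $\capa(\Omega)\ge1/v$.

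Finally, if $\capa(\Omega)=0$, choose $\mu_k$ with $P^{\mu_k}(0)\ge4^k$. Then $\mu=\sum_{k\ge1}2^{-k}\mu_k$ has $P^\mu(0)=\infty$, so $\fat_\gamma(\Fs)$ is finite at all scales. \qed

\subsection{Proof of Theorems~\ref{thm:logstar} and~\ref{thm:examples}}

\subsubsection{Proof that \eqref{eq:comparable} implies the packing bound}

Write $\ell(r)=rN(r)$, so that $\ell(r)\ge1$ and $\ell(r/2)\le D\ell(r)$. We may assume that $D$ and $K$ are integers. The plan is to show that each fivefold increase of $\ell$ between the resolutions $1/T$ and $2^{-T}$ requires its own fixed share of the mass of $\mu$.

\paragraph{Step 1: low potential forces mass.}
We claim that for $z\in\Omega$ and $r,\eta\in(0,1]$,
\begin{equation}\label{eq:mass}
\Phi_\eta(z)\le\frac1{4r}\quad\Longrightarrow\quad\mu(B(z,\eta))\ge\frac{\eta}{4K\ell(r)} .
\end{equation}
Let $n=KN(r)$, and let $S$ consist of $n+1$ points at distances $j\eta/(2n)$ from $z$, for $0\le j\le n$. Then $s_S\ge\eta/(2n)$ everywhere, and $s_S\ge2\rho(z,\cdot)-\eta\ge(\rho(z,\cdot)+\eta)/2$ off $B(z,\eta)$. Hence
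\[
E(S)\le2\Phi_\eta(z)+\frac{2n\,\mu(B(z,\eta))}{\eta}.
\]
By Lemma~\ref{lem:shatter}(a), $\Fs$ shatters $S$ at the scale $\gamma=L/(2E(S))$. So \eqref{eq:lipfat} and \eqref{eq:comparable} give $KN(r)+1\le KN(1/E(S))$. As $N$ is nonincreasing, $E(S)>1/r$, and \eqref{eq:mass} follows.

\paragraph{Step 2: many points have low potential.}
Fix a power of two $T\ge16$ and put $\eta=e^{-T}$. Every $R\in[2^{-T},1/T]$ satisfies $R\ge8\eta$ and $N(R)\ge T=\ln(1/\eta)$. We claim that for each such $R$ there is a $4\eta$-separated set $Z_R$ with
\begin{equation}\label{eq:ZR}
|Z_R|\ge\frac{\ell(R)}{128\eta},\qquad\mu(B(z,\eta))\ge\frac{\eta}{4KD^8\ell(R)}\quad\text{for all }z\in Z_R .
\end{equation}

Take an $R$-separated set of size $N(R)$. The balls of radius $R/2$ about its points are disjoint, so at least half of them have mass at most $2/N(R)$. Let $a$ be the center of such a ball, and let $G$ be given by Lemma~\ref{lem:radial}. Whenever $\rho(a,z)\in G$,
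\[
\Phi_\eta(z)\le\frac4R+\frac{32\ln(1/\eta)}{RN(R)}\le\frac{36}R .
\]
Thus \eqref{eq:mass} applies with $r=R/2^8$ and gives the mass bound in \eqref{eq:ZR}.

Since $m(G)\ge R/8$, a maximal $4\eta$-separated subset of $G$ has at least $R/(64\eta)$ elements. For each of them, put into $Z_R$ one point at that distance from $a$. Points coming from different centers are at least $R/2\ge4\eta$ apart. There are at least $N(R)/2$ centers, so \eqref{eq:ZR} holds.

\paragraph{Step 3: the length can grow fivefold only a bounded number of times.}
Suppose that $R_1,\dots,R_k\in[2^{-T},1/T]$ satisfy $\ell(R_{i+1})\ge5\ell(R_i)$. Let $q_i=\ell(R_i)/(128\eta)\ge1$. Let $\mathcal B_i$ be a family of $\lceil q_i\rceil\le2q_i$ balls of radius $\eta$ with distinct centers in $Z_{R_i}$. By separation, its members are disjoint, and any ball of radius $\eta$ meets at most one of them.

The earlier families contain at most $\sum_{j<i}2q_j\le q_i/2$ balls in all. So at least $q_i/2$ members of $\mathcal B_i$ miss every earlier ball, and by \eqref{eq:ZR} their total mass is at least
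\[
\frac{\ell(R_i)}{256\eta}\cdot\frac{\eta}{4KD^8\ell(R_i)}=\frac1{k_0},\qquad k_0=1024KD^8 .
\]
These masses lie on disjoint sets for different $i$. Therefore $k\le k_0$.

\paragraph{Step 4: iteration.}
Set $R_1=1/T$. For as long as possible, let $R_{i+1}$ be the largest power of two in $[2^{-T},R_i)$ with $\ell(R_{i+1})\ge5\ell(R_i)$. Maximality gives $\ell(R_{i+1})\le D\ell(2R_{i+1})\le5D\ell(R_i)$, and the sequence has at most $k_0$ terms. With $C=(5D)^{k_0}$, it follows that
\[
\ell(R)\le C\,\ell(1/T)\qquad\text{for every power of two }R\in[2^{-T},1/T].
\]
Apply this to $T_0=16$ and $T_{j+1}=2^{T_j}$ in turn. On $[1/16,1]$ we have $\ell\le N(1/16)\le D^5N(2)=D^5$. Hence $\ell(R)\le D^5C^j$ for powers of two $R\in[1/T_j,1]$, and rounding down gives $\ell(r)\le2D^5C^j$ for all $r\in[1/T_j,1]$. Any $r\le1/2$ lies in this range for $j=\log^*(1/r)\ge1$. The packing bound follows with $b=2D^5C$. \qed

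\subsubsection{Construction of the examples}

Each example is the unit interval with a modified metric. Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing, with $\int_0^1\psi=1$ and $\psi(t/2)\asymp\psi(t)$. Define
\[
h(r)=\int_0^r\psi(t)\dd t,\qquad\rho(x,y)=h^{-1}(|x-y|).
\]
Since $h^{-1}$ is an increasing concave bijection of $[0,1]$, the function $\rho$ is a metric of diameter $1$ inducing the usual topology. We have $h(r/2)\asymp h(r)\asymp r\psi(r)$. So the space is doubling, and
\begin{equation}\label{eq:Npsi}
N(r)=1+\lfloor1/h(r)\rfloor\asymp\frac1{r\psi(r)},\qquad0<r\le1 .
\end{equation}

Let
\[
J(r)=\int_0^1\frac{\dd u}{h^{-1}(u)+r}=\int_0^1\frac{\psi(t)\dd t}{t+r}.
\]
The potential $\Phi_r^m(x)$ is the sum of the integrals of the decreasing function $1/(h^{-1}(u)+r)$ over $[0,x]$ and over $[0,1-x]$. It therefore lies between $J(r)$ and $2J(r)$. For any distribution $\mu$, we have $P^\mu(r)\le\int\Phi_r^\mu\dd m=\int\Phi_r^m\dd\mu$. Splitting the second integral for $J$ at the powers of two, we conclude that
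\begin{equation}\label{eq:Ppsi}
\sup_\mu P^\mu(2^{-n})\asymp P^m(2^{-n})\asymp J(2^{-n})\asymp\sum_{k=0}^n\psi(2^{-k}).
\end{equation}

For Theorem~\ref{thm:examples}, take $\psi(t)$ proportional to $\ln^{-\alpha}(e/t)$. The Lipschitz dimension is given by \eqref{eq:lipfat} and \eqref{eq:Npsi}. The sum in \eqref{eq:Ppsi} has order $n^{1-\alpha}$, $\ln n$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The first implication of Theorem~\ref{thm:strong} now gives the stated lower bounds for every $\mu$, and the second gives the matching upper bounds for $\mu=m$.

For the converse part of Theorem~\ref{thm:logstar}, take $\psi(t)$ proportional to $b^{-\log^*(1/t)}$ and $\mu=m$. By \eqref{eq:Npsi}, the packing numbers are as stated. The sum in \eqref{eq:Ppsi} is at least $n\psi(2^{-n})\asymp nb^{-\log^*n}$. Let $\lambda=L/\gamma\ge2$ and $2\le n\le\fat_\gamma(\Fs)$. Theorem~\ref{thm:strong} gives $n=O(\lambda b^{\log^*n})$. Since $b^{\log^*n}=O(\sqrt n)$, we get $n=O(\lambda^2)$, and hence $\log^*n\le\log^*\lambda+O(1)$. Thus
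\[
n=O\big(\lambda b^{\log^*\lambda}\big)=O(N(2/\lambda))=O(\fat_\gamma(\Fl)).
\]
For $\lambda<2$, the dimension $\fat_\gamma(\Fs)$ is at most its value at $\lambda=2$, while $\fat_\gamma(\Fl)=1$. This proves \eqref{eq:comparable}. \qed

\paragraph{Remark.}
Theorems~\ref{thm:weak} and~\ref{thm:strong} make no claim about the boundary cases $\gamma=c_*L$ for general distributions and $\gamma P(0)=L$. We have not tried to optimize the constants $6$ and $31$.

\end{document}
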